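\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BL}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\var}{var}

\title{Estimation of Bandlimited Signals from Noisy Quantized Samples:\\ the Exact Price of Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bounded bandlimited signal is sampled at $N$ times the Nyquist rate in independent Gaussian noise of variance $\sigma^2$, and each sample is quantized with $L$ thresholds. Kumar and Prabhakaran showed that a pointwise mean-squared error of $O(1/N)$ is achievable with $L=1$, provided that weak noise is first strengthened by a dither. In this work the minimax error, optimized over all non-adaptive thresholds, is shown to be
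\[
\min\Big\{1,\ \frac{\sigma^2}{N}+\frac{\sigma}{LN}+\frac{1}{(LN)^2}\Big\}
\]
up to absolute constants, for all $N\ge2$, $L\ge1$ and $\sigma>0$. Its exact leading constant is found, uniformly in the three parameters, whenever $N$, $NL\sigma$ and $N/\sigma^2$ are large. The dither is also shown to be unnecessary for the $O(1/N)$ law. The signs of the noisy samples give this law for every $\sigma>0$, and their exact minimax constant is obtained.
\end{abstract}

\begin{IEEEkeywords}
bandlimited signals, quantization, dithering, minimax estimation
\end{IEEEkeywords}

\section{Introduction}

Suppose that an array of sensors observes a bounded bandlimited field, with $N$ sensors in each Nyquist interval. Every sensor sees one value of the field in independent Gaussian noise of variance $\sigma^2$. It compares this reading with $L$ thresholds and reports the outcome, so that a $b$-bit analog-to-digital converter (ADC) has $L=2^b-1$. The sensors do not communicate with each other. The quantity of interest is the smallest pointwise mean-squared error (distortion) as a function of $N$, $L$ and $\sigma$.

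Kumar and Prabhakaran~\cite{KP} proved that single-bit samples give a distortion of $O(1/N)$, as perfect samples do, and called this the \emph{precision indifference} principle. Their estimator relies on a contraction that is available only when the noise variance exceeds a fixed level. Weaker noise has to be supplemented by a Gaussian dither, and they asked whether this can be avoided. Their theorem also leaves open the best constant in $O(1/N)$, which carries the entire effect of $L$ and $\sigma$. Both questions are answered here. The main result (Theorem~\ref{thm:main}) can be summarized as follows.

\textit{Precision law:} With the best thresholds, the minimax distortion is within absolute constants of
\begin{equation}
\mathcal R:=\min\Big\{1,\ \frac{\sigma^2}{N}+\frac{\sigma}{LN}+\frac{1}{(LN)^2}\Big\}. \label{eq:R}
\end{equation}
If $N$, $NL\sigma$ and $N/\sigma^2$ are large, it equals $(1+o(1))\sigma^2/(NJ^*)$. Here $J^*$ is the largest fraction of the Fisher information of one sample that $L$ thresholds can retain at all signal levels. The corresponding formula holds as $N\to\infty$ for each fixed quantizer and each $\sigma>0$, with or without dither.

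The difficulty is that the signal has infinitely many degrees of freedom, while the error is measured at a single point. Moreover, when $L\sigma$ is small, only the few samples that fall near a threshold are informative, and their positions depend on the signal. Both issues will be handled by a convex fit under a decaying window.

\textit{Prior art:} Masry's estimator for noisy signs~\cite{Masry} gives $O(N^{-2/3})$ for bandlimited signals. The improvement to $O(1/N)$ in~\cite{KP}, which builds on Landau and Miranker~\cite{LM}, appears to be the best earlier result for the present problem. Sun~\cite{Sun} proved deterministic $\ell^p$ stability of companding followed by averaging. Without noise, a squared error of order $(LN)^{-2}$ is known from dithered sampling and the bit-conservation principle~\cite{CDL,KIR}; see~\cite{RG} for consistent reconstruction in finite dimensions.

Much more is known when the unknown is one scalar. Known and unknown dithers were compared by Papadopoulos, Wornell and Oppenheim~\cite{PWO}, and the noise regimes of a dithered quantizer were studied in~\cite{RDG}. Kipnis and Duchi~\cite{KD} obtained sharp one-bit asymptotics and studied the max-min problem that defines $J^*$ for $L=1$. Lau and Scarlett~\cite{LS} established the scalar counterpart of the term $\sigma/(LN)$, for queries made of a limited number of intervals. For finite-dimensional vectors with random measurements, separate low-noise and high-noise bounds with logarithmic factors appear in~\cite{JMPS,KvdG}. These results do not give pointwise bounds for bandlimited signals on the line.

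Several ingredients below are borrowed. The loss in Sec.~\ref{sec:sign} is the matching loss of~\cite{AHW}. The loss in Sec.~\ref{sec:multi} is the rectified linear loss of Jung, Maly, Palzer and Stollenwerk~\cite{JMPS}, combined with inverse-density weights as in~\cite{Lewbel}. Sec.~\ref{sec:refine} uses Le Cam's one-step correction~\cite[Sec.~5.7]{vdV} and the usual median device for improving tail bounds. The contributions are the localized analysis of these losses, which has no logarithmic factors, and upper and lower bounds whose constants match uniformly in $L$ and $\sigma$.

\textit{Notation:} The standard normal density and distribution function are $\varphi$ and $\Phi$, and $Z$ is a standard normal variable. Let $\sinc(t)=\sin(\pi t)/(\pi t)$. The spectrum of a function is the support of its distributional Fourier transform. The sampling instants are $t_n=n/N$, and $f_n$ stands for $f(t_n)$ when $f$ is a function of time. The letters $c$ and $C$ denote positive \emph{absolute} constants, which may change between occurrences.

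\textit{Organization:} Sec.~\ref{sec:form} defines the model and Sec.~\ref{sec:back} collects the tools. The estimators, the converse and the main theorem are in Sec.~\ref{sec:est}, and Sec.~\ref{sec:conc} concludes. The longer proofs are deferred to the Appendix.

\section{Problem formulation}\label{sec:form}

As in~\cite{KP}, the signal belongs to
\[
\BL:=\{g:\R\to[-1,1]\ :\ g\text{ is continuous with spectrum in }[-\pi,\pi]\}.
\]
The Nyquist rate is one. For a real number $N\ge2$, the noisy samples are $Y_n=g_n+W_n$, $n\in\Z$. Unless stated otherwise, the $W_n$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ with $\sigma>0$.

A \emph{design} is a sequence of threshold vectors $\Theta_n\in\R^L$. It may be deterministic, or random with any joint law, but it is independent of the signal and the noise. The estimator knows the thresholds and observes
\[
X_{n,l}=\one(Y_n\ge\Theta_{n,l}),\qquad n\in\Z,\quad 1\le l\le L.
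\]
Equivalently, it observes which of the cells cut out by $\Theta_n$ contains $Y_n$. The distortion of an estimate $\widehat G$ is
\[
D(\widehat G):=\sup_{g\in\BL}\ \sup_{t\in\R}\ \E|\widehat G(t)-g(t)|^2,
\]
where the expectation is over the noise and the design. Its infimum over estimators will be studied in four situations:
\begin{itemize}
\item $D_\infty$: the $Y_n$ are observed without quantization;
\item $D_{\rm sgn}$: only the signs $\one(Y_n\ge0)$ are observed;
\item $D_\nu$: the $\Theta_n$ are i.i.d.\ with a given law $\nu$ on $\R^L$ (a point mass is an undithered ADC);
\item $D^*$: the infimum is also taken over all designs with $L$ thresholds.
\end{itemize}

The exact constants are expressed through a single sample. Fix $\theta\in\R^L$ and a level $y\in\R$. The \emph{score} at $y$ of a cell $I$ is $\E[Z\mid y+\sigma Z\in I]$. Let $T(z)=T_{\theta,y}(z)$ be the score of the cell that contains $y+\sigma z$, and put
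\[
i_\theta(y):=\E\,T(Z)^2\in[0,1].
\]
The Fisher information of the quantized sample about $y$ is $i_\theta(y)/\sigma^2$. Define
\begin{equation}
j_\nu(y):=\int i_\theta(y)\,\nu(d\theta),\qquad
J(\nu):=\min_{|y|\le1}j_\nu(y),\qquad
J^*=J^*(L,\sigma):=\sup_\nu J(\nu). \label{eq:J}
\end{equation}
For one threshold, $i_\theta(y)=\eta((y-\theta)/\sigma)$, where
\[
\eta(x):=\frac{\varphi(x)^2}{\Phi(x)\Phi(-x)},\qquad \kappa:=\int_\R\eta(x)\,dx\approx1.806 .
\]
It is classical that $\eta$ decreases in $|x|$ (see~\cite[Sec.~II]{KD}).

\section{Background}\label{sec:back}

The set $\BL$ is convex and shift invariant. By Bernstein's inequality $|g'|\le\pi$ and the Arzel\`a--Ascoli theorem, it is compact under locally uniform convergence. Continuous functionals therefore have minimizers on $\BL$, and any measurable choice of minimizer may be used below.

If $v$ is continuous and integrable with spectrum in $[-2\pi R,2\pi R]$, Poisson summation~\cite{Boas} gives
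\begin{equation}
\frac1R\sum_{n\in\Z}v\Big(u+\frac nR\Big)=\int_\R v\qquad\text{for every }u. \label{eq:quad}
\end{equation}
In particular, $\sum_n\sinc^2(t_n-t)=N$ and $\sum_n\sinc^2(t_n/2)=2N$. For an integer $M\ge2$, let
\[
k_M(u):=(1+1/M)\sinc((1+1/M)u)\,\sinc(u/M).
\]
On any uniform grid $\{u_n\}$ of rate $R\ge2$, and for any $g\in\BL$,
\begin{equation}
\frac1R\sum_nk_M(t-u_n)g(u_n)=g(t),\quad
\frac1R\sum_nk_M(t-u_n)^2\le1+\frac1M,\quad
\frac1R\sum_n|k_M(t-u_n)|\le\sqrt{M+1}. \label{eq:kernel}
\end{equation}
Indeed, $u\mapsto g(u)\sinc((t-u)/M)$ is square integrable with bandwidth $(1+1/M)\pi$, so it is reproduced by the first factor of $k_M$. Together with \eqref{eq:quad}, this gives the identity. The inequalities follow by applying \eqref{eq:quad} to the squares of the two factors, and using $|\sinc|\le1$ and the Cauchy--Schwarz inequality, respectively.

Two standard lower bounds will be used. The first is the van Trees inequality~\cite{GL}. If a scalar $x$ has the prior density $\delta^{-1}\cos^2(\pi x/(2\delta))$ on $[-\delta,\delta]$, and the data come from a smooth family with Fisher information $I(x)$, then every estimate satisfies
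\begin{equation}
\E(\widehat x-x)^2\ge\big(\E I(x)+\pi^2/\delta^2\big)^{-1}. \label{eq:vt}
\end{equation}
It extends from finitely to countably many samples by martingale convergence of the posterior mean.

The second is the two-point bound. Let $g^{(0)},g^{(1)}\in\BL$, possibly drawn from a prior, satisfy $g^{(1)}(0)-g^{(0)}(0)=\delta$. If their data can be coupled to agree with probability at least $1/2$, then
\begin{equation}
D(\widehat G)\ge\delta^2/8, \label{eq:two}
\end{equation}
because the two squared errors at $t=0$ add up to at least $\delta^2/2$ on that event.

The next lemma localizes the estimation problem. Fix $t$, let $w(u)=1/(1+(u-t)^2)$, and write $\|e\|_w^2=\int we^2$.

\begin{lemma}[Localization]\label{lem:loc}
Every $e\in2\BL$ satisfies
\begin{equation}
|e(t)|\le C\|e\|_w,\qquad \|e'\|_w\le C\|e\|_w,\qquad \|e\|_w^2\le\frac CN\sum_nw_ne_n^2. \label{eq:loc}
\end{equation}
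If the $\xi_n$ are independent with mean zero and variance at most $v$, there is a random variable $S$ with $\E S^2\le Cv/N$ such that, almost surely,
\begin{equation}
\Big|\frac1N\sum_nw_n\xi_ne_n\Big|\le S\|e\|_w\qquad\text{for all }e\in2\BL. \label{eq:noise}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Fix a real even Schwartz function $\chi$ whose Fourier transform equals one near $[-\pi,\pi]$ and vanishes outside $[-2\pi,2\pi]$. Then $e=e\star\chi$ and $e'=e\star\chi'$, and \eqref{eq:quad} gives $e(u)=N^{-1}\sum_ne_n\chi(u-t_n)$. By the Cauchy--Schwarz inequality,
\[
e(t)^2\le\|e\|_w^2\int\chi(u)^2(1+u^2)\,du,\qquad
(e')^2\le C\,e^2\star|\chi'|,\qquad
e(u)^2\le\frac CN\sum_ne_n^2|\chi(u-t_n)|.
\]
Integrate the last two inequalities against $w$ and use
\begin{equation}
w(u)\le2\big(1+(u-u')^2\big)w(u'). \label{eq:peetre}
\end{equation}
This proves \eqref{eq:loc}.

Next, $\sum_n w_n|\xi_n|<\infty$ almost surely. The normalized sum in \eqref{eq:noise} thus equals $\int eH$, where $H(u)=N^{-1}\sum_nw_n\xi_n\chi(t_n-u)$. Take $S^2=\int H^2/w$. By \eqref{eq:peetre},
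\[
\E S^2\le\frac v{N^2}\sum_nw_n^2\int\frac{\chi(t_n-u)^2}{w(u)}\,du\le\frac{Cv}{N^2}\sum_nw_n\le\frac{Cv}N,
\]
as required.
\end{IEEEproof}

Since $J^*$ can be arbitrarily small, errors in expansions of the score must be compared with the information itself. For this purpose, let
\[
d_\theta(y):=\min_l|y-\theta_l|/\sigma,\qquad b_\theta(y):=1/(1+d_\theta(y)^2).
\]
Given $\nu$, let $\bar\nu$ be the law obtained by shifting all $L$ thresholds by $\sigma\zeta$, where $\zeta$ is one independent standard Cauchy variable.

\begin{lemma}[Score estimates]\label{lem:score}
For all $\theta,y,\nu$ and all real $r$, with $i=i_\theta(y)$ and $b=b_\theta(y)$:
\begin{itemize}
\item[(a)] $\eta(d_\theta(y))\le i\le\sum_l\eta((y-\theta_l)/\sigma)$;
\item[(b)] $\int b_\theta(y)\,\nu(d\theta)\le Cj_{\bar\nu}(y)$;
\item[(c)] $|i_\theta(y+\sigma r)-i|\le Cb|r|$ if $|r|\le1$;
\item[(d)] $|\E T(r+Z)-ri|\le Cb(r^2+|r|^5)$ and $\E T(r+Z)^2\le i+Cb(|r|+|r|^5)$.
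\end{itemize}
\end{lemma}

In particular, $j_\nu$ is continuous and positive, so $J(\nu)>0$.

\begin{lemma}[Size of $J^*$]\label{lem:J}
For all $L$ and $\sigma$,
\[
c\min\{1,L\sigma\}\le J^*\le\min\{1,\kappa L\sigma/2\}.
\]
Moreover, $J^*\sim\kappa L\sigma/2$ as $L\sigma\to0$, and $J^*\to1$ as $L\min\{1,\sigma\}\to\infty$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{ap:info}.

\section{Estimation of bandlimited signals}\label{sec:est}

Perfect samples are treated first, as a benchmark. Two non-asymptotic estimators follow, one for plain signs and one for $L$ thresholds. Either can then be refined to reach the exact constant.

\subsection{Estimation with perfect samples}

\begin{proposition}[Unquantized benchmark]\label{prop:perfect}
$(N/\sigma^2+\pi^2)^{-1}\le D_\infty\le\sigma^2/N$.
\end{proposition}

\begin{IEEEproof}
By \eqref{eq:kernel}, the estimate $N^{-1}\sum_nk_M(t-t_n)Y_n$ is unbiased with variance at most $(1+1/M)\sigma^2/N$. Let $M\to\infty$. For the lower bound, apply \eqref{eq:vt} with $\delta=1$ to the signals $x\sinc(t)$, for which $I(x)=N/\sigma^2$.
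\end{IEEEproof}

\subsection{Estimation with single-bit samples and no dither}\label{sec:sign}

In this subsection the noise is i.i.d.\ with an arbitrary known law. Let $X_n=\one(Y_n\ge0)$, and put
\[
p(x):=\PP(x+W_0\ge0),\qquad \alpha:=\inf_{-1\le y<x\le1}\frac{p(x)-p(y)}{x-y}.
\]
To estimate $g(t)$, choose $\widehat m\in\BL$ that minimizes
\begin{equation}
\Lambda(m):=\frac1N\sum_n\sinc^2(t_n-t)\Big(\int_0^{m_n}p(x)\,dx-X_nm_n\Big), \label{eq:match}
\end{equation}
and set $\widehat G(t)=\widehat m(t)$. The series converges uniformly on $\BL$, so $\Lambda$ is continuous.

\begin{proposition}[Signs without dither]\label{prop:sign}
If $\alpha>0$, this estimate has $D(\widehat G)\le1/(\alpha^2N)$ for every $N\ge2$. Conversely, if $\beta:=p(-1)(1-p(1))>0$, then
\[
\liminf_{N\to\infty}ND_{\rm sgn}\ge\frac{\beta}{288\,\alpha^2},
\]
where the right side is infinite if $\alpha=0$. Thus, when $\beta>0$, the $O(1/N)$ law holds without dither if and only if $\alpha>0$.
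\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{ap:sign}.
\end{IEEEproof}

\subsection{Estimation with $L$ thresholds per sample}\label{sec:multi}

For Gaussian noise, $\alpha$ is exponentially small in $1/\sigma^2$. To benefit from weak noise, the thresholds must be spread over the dynamic range. Fix $A\ge1$, and let $\Gamma$ be the distribution function of the density
\[
\rho(x):=\frac1{4A}\min\Big\{1,\frac{A^2}{x^2}\Big\}.
\]
With $U_n$ i.i.d.\ uniform on $(0,1)$, use the design
\begin{equation}
\Theta_{n,l}:=\Gamma^{-1}\Big(\frac{l-1+U_n}L\Big). \label{eq:design}
\end{equation}
Inside $[-A,A]$ this is a dithered uniform quantizer. The tails of $\rho$ remove the bias that overload would otherwise cause. A candidate value $x$ is charged for each comparator output that it contradicts:
\begin{equation}
\ell_n(x):=\sum_{l=1}^L\frac{|x-\Theta_{n,l}|}{L\rho(\Theta_{n,l})}\,\one\big(\one(x\ge\Theta_{n,l})\ne X_{n,l}\big). \label{eq:loss}
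\end{equation}
To estimate $g(t)$, choose $\widehat m\in\BL$ that minimizes the convex functional $\sum_nw_n\ell_n(m_n)$, with the window $w$ of Lemma~\ref{lem:loc}, and set $\widehat G(t)=\widehat m(t)$. The noise law does not enter this procedure.

\begin{proposition}[A bound valid at all noise levels]\label{prop:multi}
Let the $W_n$ be independent, not necessarily Gaussian or identically distributed, with $\E W_n=0$ and $\E|W_n|^3\le s^3$, where $0\le s\le A$. Then, for all $N\ge2$ and $L\ge1$,
\[
D(\widehat G)\le C\Big(\frac{s^2}N+\frac{As}{LN}+\frac{A^2}{(LN)^2}\Big).
\]
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{ap:multi}.
\end{IEEEproof}

\subsection{Refinement and converse}\label{sec:refine}

The noise is Gaussian from now on. Call $\nu$ \emph{$K$-regular} if $j_{\bar\nu}\le Kj_\nu$ on $[-1,1]$. Every $\nu$ is $1/J(\nu)$-regular, but this constant is too large when $L\sigma$ is small. A slight change of the design gives a constant that is free of $L$ and $\sigma$. For $0<\gamma<1$,
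\begin{equation}
\nu':=(1-\gamma)\nu+\gamma\bar\nu\quad\text{is $(2/\gamma)$-regular, and}\quad J(\nu')\ge(1-\gamma)J(\nu). \label{eq:reg}
\end{equation}
To see this, note that the sum of two independent standard Cauchy variables has density $2/(\pi(4+x^2))$, which is at most twice the standard Cauchy density. Hence $\overline{\nu'}\le2\bar\nu\le(2/\gamma)\nu'$ as measures.

A fraction $1/M$ of the samples will be spent on a preliminary estimate. Each remaining sample is converted into a nearly unbiased reading of $g_n$, and these readings are interpolated by $k_M$.

\begin{proposition}[One-step refinement]\label{prop:refine}
Let $M\ge2$ be an integer, let $N\ge22M$, and let $\nu$ be $K$-regular. Suppose that at sampling rate $N/(11M)$ an i.i.d.\ design with law $\nu_0$ admits a $[-1,1]$-valued estimate with distortion at most $\varepsilon^2\sigma^2$, where $\varepsilon\le1$. Draw the thresholds independently, from $\nu_0$ for $n\in M\Z$ and from $\nu$ otherwise. Then there is an estimate with
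\begin{equation}
D(\widehat G)\le\frac{M+1}{M-1}\,\frac{\sigma^2}{NJ(\nu)}\,(1+CK\varepsilon)+CMK^2\varepsilon^4\sigma^2. \label{eq:refine}
\end{equation}
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{ap:refine}.
\end{IEEEproof}

\begin{proposition}[Converse]\label{prop:conv}
For $0<\delta\le\min\{1,\sigma\}/2$,
\[
D^*\ge\Big[\frac{NJ^*}{\sigma^2}\Big(1+\frac{C\delta}\sigma\Big)+\frac{\pi^2}{\delta^2}\Big]^{-1},\qquad
D_\nu\ge\Big[\frac N{\sigma^2}\Big(J(\nu)+\frac{C\delta}\sigma\Big)+\frac{\pi^2}{\delta^2}\Big]^{-1}.
\]
In addition, $D^*\ge1/(128L^2N^2)$.
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{ap:conv}.
\end{IEEEproof}

These propositions combine to give the main theorem.

\begin{theorem}[Precision law]\label{thm:main}
Let $N\ge2$, $L\ge1$ and $\sigma>0$.
\begin{itemize}
\item[(i)] With $\mathcal R$ as in \eqref{eq:R}, $\ c\,\mathcal R\le D^*\le C\,\mathcal R$.
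\item[(ii)] Let $N_e:=N\min\{1,L\sigma,\sigma^{-2}\}$. If $N_e\ge C$, then
\[
\Big|\frac{NJ^*}{\sigma^2}\,D^*-1\Big|\le CN_e^{-1/6}.
\]
In particular, $D^*\sim\dfrac2\kappa\,\dfrac\sigma{LN}$ whenever $L\sigma\to0$ and $NL\sigma\to\infty$.
\item[(iii)] For fixed $\sigma$ and $\nu$, as $N\to\infty$,
\[
D_\nu=\frac{\sigma^2}{NJ(\nu)}\big(1+O(N^{-1/4})\big).
\]
For undithered signs, $D_{\rm sgn}\le2\pi\sigma^2e^{1/\sigma^2}/N$ for every $N\ge2$, and
\[
\lim_{N\to\infty}ND_{\rm sgn}=\frac{\sigma^2\,\Phi(1/\sigma)\,\Phi(-1/\sigma)}{\varphi(1/\sigma)^2}.
\]
\end{itemize}
\end{theorem}

\begin{IEEEproof}
(i) Apply Proposition~\ref{prop:multi} with $s=2\sigma$ and $A=\max\{1,s\}$. If $s>1$, each of its three terms is at most $s^2/N$. In all cases, therefore,
\begin{equation}
D(\widehat G)\le C\Big(\frac{\sigma^2}N+\frac\sigma{LN}+\frac1{(LN)^2}\Big). \label{eq:gauss}
\end{equation}
The zero estimate has distortion one, which completes the upper bound.

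If $NL\sigma<1$, then $\mathcal R\le3/(LN)^2$ and the last assertion of Proposition~\ref{prop:conv} gives the lower bound. Otherwise, take $\delta=\min\{1,\sigma\}/2$ in that proposition. Together with Lemma~\ref{lem:J}, it gives
\[
D^*\ge c\min\Big\{1,\ \sigma^2,\ \max\Big\{\frac{\sigma^2}N,\frac\sigma{LN}\Big\}\Big\}.
\]
This is at least $c\mathcal R$, because $(LN)^{-2}\le\sigma/(LN)\le\sigma^2$ in this case.

(ii) Put $N_0=N\min\{1,L\sigma\}$, so that $N_e\le N_0\le N$ and $cN_0\le NJ^*\le CN_0$. Let $M=\lceil N_0^{1/6}\rceil$. By \eqref{eq:reg}, there is a $2M$-regular law $\nu$ with $J(\nu)\ge(1-1/M)^2J^*$. Let $\nu_0$ be the law of \eqref{eq:design}. By \eqref{eq:gauss} at rate $N/(11M)$, one may take $\varepsilon^2=CM/N_0$. The hypotheses of Proposition~\ref{prop:refine} hold once $N_0$ exceeds an absolute constant, and then
\[
\frac{NJ^*}{\sigma^2}D^*\le1+C\Big(\frac1M+\frac{M^{3/2}}{\sqrt{N_0}}+\frac{M^5}{N_0}\Big)\le1+CN_0^{-1/6}.
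\]
For the converse, take $\delta=N_e^{-1/3}\min\{1,\sigma\}/2$. Since $N_e=N_0\min\{1,\sigma^{-2}\}$, one has $\delta^2NJ^*/\sigma^2\ge cN_e^{1/3}$. Proposition~\ref{prop:conv} now gives $NJ^*D^*/\sigma^2\ge1-CN_e^{-1/3}$. The special case follows from Lemma~\ref{lem:J}.

(iii) The bits $X_{n,1}$ are signs of $g_n$ in the i.i.d.\ noise $W_n-\Theta_{n,1}$. This noise has a continuous positive density, so $\alpha>0$. By Proposition~\ref{prop:sign}, Proposition~\ref{prop:refine} applies for large $N$ with
\[
\nu_0=\nu,\qquad K=1/J(\nu),\qquad M=\lceil N^{1/4}\rceil,\qquad \varepsilon^2=11M/(\alpha^2\sigma^2N).
\]
The relative excess in \eqref{eq:refine} is $O(1/M+\sqrt{M/N}+M^3/N)=O(N^{-1/4})$. The lower bound is Proposition~\ref{prop:conv} with $\delta=N^{-1/3}$. For undithered signs, $J(\nu)=\eta(1/\sigma)$ and $\alpha=\varphi(1/\sigma)/\sigma$.
\end{IEEEproof}

\subsection{Remarks on the results}

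\subsubsection{The range of precision indifference}
By Proposition~\ref{prop:perfect} and part (i), the ratio $D^*/D_\infty$ stays bounded exactly when $L\sigma$ stays bounded away from zero. The exponent of $N$ is indifferent to precision, as found in~\cite{KP}. The distortion itself matches that of perfect samples, up to a uniform factor, only when the ADC resolves the noise level. By part (ii) and Lemma~\ref{lem:J}, the ratio tends to one when $L\min\{1,\sigma\}$ and $N_e$ tend to infinity.

\subsubsection{Comparison with bit conservation}
If $L\sigma\le1$, then $D^*$ is of order $\sigma/(LN)+1/(LN)^2$, which depends on $L$ and $N$ only through their product. The exchange of precision for oversampling, established without noise in~\cite{KIR}, thus persists in noise until the quantizer step reaches $\sigma$. Bit conservation and precision indifference describe the two sides of the boundary $L\sigma=1$.

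\subsubsection{Hidden and known dither}
The dither in~\cite{KP} is not revealed to the estimator. If the total variance of noise and dither is $\sigma_1^2$, part (iii) shows that the best possible limit of $ND$ is $\sigma_1^2/\eta(1/\sigma_1)$. Since $x^2\eta(x)$ is bounded, this limit exceeds an absolute constant however weak the original noise is. With one known threshold per sample, the optimal limit is asymptotic to $2\sigma/\kappa\approx1.107\,\sigma$ as $\sigma\to0$. The gain is a factor of order $1/\sigma$.

\section{Conclusions and future work}\label{sec:conc}

The minimax distortion for bounded bandlimited signals was determined, up to absolute constants, as a joint function of oversampling, ADC precision and noise level. When $N_e$ is large, its leading constant is given by the scalar max-min problem \eqref{eq:J}. Undithered signs were shown to give the $1/N$ law at every noise level, with an explicit optimal constant.

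When $NL\sigma$ remains bounded, only the order of the distortion has been found. It would also be useful to know whether deterministic thresholds attain \eqref{eq:R} for every $L$, and whether the convex program at each $t$ can be replaced by a fast recursion.

\section{Appendix}

\subsection{The information in one quantized sample}\label{ap:info}

\textit{Proof of Lemma~\ref{lem:score}.} Cells are described in the variable $z=(Y-y)/\sigma$, empty cells are ignored, and $d=d_\theta(y)$.

(a) Split a cell at $x$ into parts with probabilities $p_1,p_2$ and conditional means $\mu_1<\mu_2$. This increases $\E T(Z)^2$ by
\[
\frac{p_1p_2}{p_1+p_2}(\mu_2-\mu_1)^2\ge0.
\]
If the cell is enlarged with $x$ fixed, none of $p_1$, $p_2$ and $\mu_2-\mu_1$ decreases. The increase is therefore at most its value for the cell $\R$, which is $\eta(x)$. Inserting the thresholds one at a time, starting with the nearest, gives both bounds.

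(b) The Cauchy shift brings the nearest threshold within $\sigma$ of $y$ with probability at least $c/(1+d^2)$. On this event, (a) shows that the shifted quantizer has $i\ge\eta(1)$. Now integrate over $\nu$.

The remaining parts use the bounds
\begin{equation}
|T(z)|\le1+|z|,\qquad |T(z)|\le Cb\,(1+|z|)^3. \label{eq:T}
\end{equation}
For the first, the lower endpoint of the cell is at most $|z|$, so $T(z)\le\E[Z\mid Z>|z|]\le|z|+1$. The bound on $-T(z)$ is symmetric. The second follows from the first if $d\le1$ or $|z|\ge d$. In the remaining case the cell contains $(-d,d)$, and $|T(z)|\le\varphi(d)/\PP(|Z|<1)\le Cb$. Consequently $|T(z)|^k\le Cb(1+|z|)^{k+2}$ for $k=1,2,3$.

(c) Write $i_\theta=\sum(P')^2/P$, where $P$ runs over the cell probabilities and derivatives are taken in $y/\sigma$. Differentiation gives
\[
\sigma\,\frac{d}{dy}i_\theta(y)=\E\big[2T(Z)(Z^2-1)-T(Z)^3\big].
\]
By \eqref{eq:T}, its modulus is at most $Cb_\theta(y)$. The claim follows because $b_\theta$ changes by a factor of at most $3$ over a distance $\sigma$.

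(d) Let $f_k(r)=\int T(z)^k\varphi(z-r)\,dz$. Then $f_1(0)=0$ and $f_1'(0)=f_2(0)=i$. By \eqref{eq:T},
\[
|f_1''(r)|=|\E\, T(r+Z)(Z^2-1)|\le Cb(1+|r|)^3,\qquad
|f_2'(r)|=|\E\, T(r+Z)^2Z|\le Cb(1+|r|)^4.
\]
Taylor's theorem completes the proof.

\medskip
\textit{Proof of Lemma~\ref{lem:J}.} Part (a) gives $2J(\nu)\le\int_{-1}^1j_\nu\le\kappa L\sigma$, and clearly $J(\nu)\le1$.

For the lower bounds, take $\theta_l=-H+2H(l-1+U)/L$, where $H\ge1$ and $U$ is uniform on $(0,1)$. A subinterval of $[-H,H]$ of length $a$ contains a threshold with probability $\min\{1,La/(2H)\}$. Let $|y|\le1$.

If $H=1$, a threshold lies within $\sigma$ of $y$ with probability at least $\min\{1,L\sigma/2\}$. Hence $J^*\ge\eta(1)\min\{1,L\sigma/2\}$.

If $H=1+\sqrt\sigma$, then $d_\theta(y)$ has the constant density $L\sigma/H$ on $[0,x_0]$, where $x_0=\min\{1/(L\sigma),\sigma^{-1/2}\}$. Hence $J^*\ge(L\sigma/H)\int_0^{x_0}\eta$. As $L\sigma\to0$, one has $H\to1$ and $x_0\to\infty$, so $J^*\sim\kappa L\sigma/2$.

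Finally, let $H=1+\sigma\sqrt L$. The number $1-i_\theta(y)$ is the minimum mean-squared error in estimating $Z$ from the cell. Rounding to a finite endpoint of the cell makes an error of at most $2H/(L\sigma)+(|Z|-\sqrt L)_+$. This tends to zero in mean square as $L\min\{1,\sigma\}\to\infty$.

\subsection{Analysis of undithered signs}\label{ap:sign}

Fix $t$ and $g$. Put $h(u)=\sinc(u-t)$, $e=\widehat m-g$, $v=he$ and $\xi_n=X_n-p(g_n)$. The function $v$ is square integrable with spectrum in $[-2\pi,2\pi]$. By \eqref{eq:quad}, every such function satisfies
\begin{equation}
\frac1N\sum_nv_n^2=\|v\|_2^2. \label{eq:frame}
\end{equation}
The function $x\mapsto\int_0^xp-\alpha x^2/2$ is convex on $[-1,1]$. The minimality of $\widehat m$ over the convex set $\BL$, and the subgradient inequality at $g$, therefore give
\[
\Lambda(g)\ge\Lambda(\widehat m)+\frac\alpha2\|v\|_2^2,\qquad
\Lambda(\widehat m)\ge\Lambda(g)-\frac1N\sum_nh_n\xi_nv_n+\frac\alpha2\|v\|_2^2 .
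\]
Let $K_u=2\sinc(2(\cdot-u))$. Then $v(u)=\langle v,K_u\rangle$ and $\|K_u\|_2^2=2$. Adding the two inequalities yields
\[
\alpha\|v\|_2^2\le\langle v,F\rangle,\qquad F:=\frac1N\sum_nh_n\xi_nK_{t_n}.
\]
The series converges in $\mathcal L^2(\R)$, by \eqref{eq:frame} and $\sum h_n^2<\infty$. The $\xi_n$ are independent and centered, with variance at most $1/4$, so $\E\|F\|_2^2\le\sum_nh_n^2/(2N^2)=1/(2N)$. Since $e(t)^2=v(t)^2\le2\|v\|_2^2\le2\|F\|_2^2/\alpha^2$, the upper bound follows.

For the converse, fix $\alpha'>\alpha$. Choose $[y,y+\lambda]\subset[-1,1]$ with $\lambda>0$ and $p(y+\lambda)-p(y)\le\alpha'\lambda$. The function $p$ is nondecreasing and right continuous, hence upper semicontinuous. Thus $p(x)-3\alpha'x$ attains its maximum over this interval at some point $a$. Comparison with $x=y$ shows that $a\le y+\lambda/3$. Therefore
\[
0\le p(a+x)-p(a)\le3\alpha'x\qquad\text{for }0\le x\le2\lambda/3.
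\]
Take $g^{(0)}=a$ and $g^{(1)}(u)=a+\delta\sinc^2(u/2)$, where $\delta^2=\beta/(36\alpha'^2N)$. For large $N$ one has $\delta\le2\lambda/3$, and both signals are in $\BL$. The divergence of $\mathrm{Ber}(q)$ from $\mathrm{Ber}(p(a))$ is at most $(q-p(a))^2/\beta$. The divergence between the two laws of the data is thus at most $18\alpha'^2\delta^2N/\beta=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence \eqref{eq:two} gives $ND_{\rm sgn}\ge\beta/(288\alpha'^2)$. Let $\alpha'\downarrow\alpha$.

\subsection{Analysis of the estimator with $L$ thresholds}\label{ap:multi}

Fix $t$ and $g$, and define the nondecreasing staircase
\[
Q_n(x):=\sum_{l=1}^L\frac{\one(x\ge\Theta_{n,l})}{L\rho(\Theta_{n,l})}.
\]
Since $\sum_l\E f(\Theta_{n,l})=L\int f\rho$ for $f\ge0$, one has $\E[Q_n(x)-Q_n(y)]=x-y$. Also,
\[
\ell_n(x)=\int_{Y_n}^x\big(Q_n(z)-Q_n(Y_n)\big)\,dz.
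\]
Thus $\ell_n$ is convex and $\E\ell_n(x)=\E(x-Y_n)^2/2$. On $[-1,1]$, $0\le\ell_n\le\ell_n(-1)+\ell_n(1)$. It follows that $\sum_nw_n\ell_n(m_n)$ converges uniformly on $\BL$ almost surely, and that a minimizer $\widehat m$ exists.

Let $\Delta=4A/L$. A point $x\in[-A,A]$ is a threshold of sample $n$ exactly when $L/2+x/\Delta-U_n$ is an integer, and $Q_n$ jumps by $\Delta$ there. Let $V_n$ be the fractional part of $L/2+g_n/\Delta-U_n$. The $V_n$ are i.i.d.\ uniform. For $|g_n+a|\le1$,
\[
\ell_n(g_n+a)-\ell_n(g_n)=\Psi_n(a)-\xi_na,
\]
where
\[
\Psi_n(a):=\int_0^a\Delta\Big\lfloor\frac z\Delta+V_n\Big\rfloor dz,\qquad \xi_n:=Q_n(Y_n)-Q_n(g_n).
\]
The function $\Psi_n$ is defined on all of $\R$. It is convex, nonnegative and zero at the origin. With $e=\widehat m-g$, minimality gives
\begin{equation}
\frac1N\sum_nw_n\Psi_n(e_n)\le\frac1N\sum_nw_n\xi_ne_n. \label{eq:basic}
\end{equation}
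The right side is bounded from above in Step 1. The left side is bounded from below in Steps 2 and 3.

\textit{Step 1: the variance of $\xi_n$.} The $\xi_n$ are independent, $\E[\xi_n\mid W_n]=W_n$, and $\xi_nW_n\ge0$. Hence $\E\xi_n=0$ and $\E[|\xi_n|\mid W_n]=|W_n|$.

Let $I$ be the closed interval between $g_n$ and $Y_n$. Consecutive thresholds enclose $\rho$-mass $1/L$, and $\rho$ is nonincreasing in $|x|$. The jump of $Q_n$ at a threshold is therefore at most the gap to the next threshold farther from the origin on the same side. These gaps are disjoint. For all but at most two of the thresholds in $I$, the gap exists and lies in $I$. Since $|x|\le A+|W_n|$ on $I$,
\[
|\xi_n|\le|W_n|+\frac2L\sup_I\frac1\rho\le|W_n|+\frac{8A}L\Big(1+\frac{|W_n|}A\Big)^2 .
\]
Multiplying by $|\xi_n|$, taking expectations and using $s\le A$ gives
\begin{equation}
\E\xi_n^2\le s^2+\frac{16A}L\Big(s+\frac{s^3}{A^2}\Big)\le s^2+\frac{32As}L. \label{eq:var}
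\end{equation}

\textit{Step 2: quadratic growth on a block.} For any set of $B$ indices, there is a random variable $R\ge0$ such that
\begin{equation}
\frac1B\sum_n\Psi_n(a)\ge\frac{a^2}8-R\quad\text{for all }a\in\R,\qquad \E R\le\frac{C\Delta^2}{B^2}. \label{eq:block}
\end{equation}
By scaling, assume $\Delta=1$. It suffices to treat $a\ge0$, since replacing $V_n$ by $1-V_n$ handles $a\le0$ and the two remainders can be added.

The function $q(z)=B^{-1}\sum_n\lfloor z+V_n\rfloor$ is nonnegative and nondecreasing for $z\ge0$, and $q(z)\ge z/2$ for $z\ge1$. For $z=2^{-k}$ with $k\ge1$, the variable $Bq(z)$ is binomial with mean $Bz$. The Chernoff bound gives $\PP(q(z)<z/2)\le e^{-Bz/8}$. Let $z_*$ be the largest of these dyadic numbers for which $q(z)<z/2$, or zero if there is none. Then
\[
\E z_*^2\le\sum_{k\ge1}4^{-k}\exp(-B2^{-k}/8)\le C/B^2.
\]
By monotonicity, $q(z)\ge z/4$ for all $z\ge2z_*$. Hence $\int_0^aq\ge a^2/8-z_*^2/2$, which proves \eqref{eq:block}.

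\textit{Step 3: from blocks to the signal.} Let $\tau\in(0,1]$ be an absolute constant, to be chosen shortly. Partition $\Z$ into blocks of $B=\lceil\tau N\rceil$ consecutive indices. The sampling instants of block $k$ span a closed interval $I_k$ of length $(B-1)/N<\tau$. Let $\omega_k=\min_{I_k}w$. By \eqref{eq:peetre}, $w\le4\omega_k$ on $I_k$.

Let $a_k$ be a value of $e$ on $I_k$ of smallest modulus. By continuity, $a_k$ lies between $0$ and $e_n$ for each $n$ in the block, so $\Psi_n(e_n)\ge\Psi_n(a_k)$. Although $a_k$ depends on the data, \eqref{eq:block} holds for all $a$ simultaneously. Therefore
\begin{equation}
\frac1N\sum_nw_n\Psi_n(e_n)\ge\frac B{8N}\sum_k\omega_ka_k^2-\bar R,\qquad \bar R:=\frac BN\sum_k\omega_kR_k, \label{eq:lower}
\end{equation}
where $R_k$ is the remainder of block $k$. Since $(B/N)\sum_k\omega_k\le N^{-1}\sum_nw_n\le C$, one has $\E\bar R\le C\Delta^2/(\tau N)^2$.

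For $n$ in block $k$, $(e_n-a_k)^2\le\frac{B-1}N\int_{I_k}(e')^2$. Also $B(B-1)\le2(B-1)^2\le2\tau^2N^2$, including when $B=1$. Hence
\[
\frac1N\sum_nw_ne_n^2\le\frac{8B}N\sum_k\omega_ka_k^2+16\tau^2\|e'\|_w^2 .
\]
By \eqref{eq:loc}, the left side is at least $c\|e\|_w^2$ and the last term is at most $C\tau^2\|e\|_w^2$. Fix $\tau$ small enough to absorb this term. Then $(B/N)\sum_k\omega_ka_k^2\ge c\|e\|_w^2$.

Combining this with \eqref{eq:basic}, \eqref{eq:lower} and \eqref{eq:noise} gives $c\|e\|_w^2-\bar R\le S\|e\|_w$. Thus $e(t)^2\le C\|e\|_w^2\le C(S^2+\bar R)$. By \eqref{eq:var},
\[
\E e(t)^2\le C\Big(\frac{s^2}N+\frac{As}{LN}+\frac{\Delta^2}{N^2}\Big).
\]
The bound does not depend on $t$ or $g$, and Proposition~\ref{prop:multi} follows.

\subsection{Analysis of the one-step refinement}\label{ap:refine}

Split $M\Z$ into eleven residue classes modulo $11M$. Each is a uniform sampling grid of rate $N/(11M)$. By shift invariance of $\BL$, they give eleven independent estimates with distortion at most $\varepsilon^2\sigma^2$. Let $\widetilde G(u)\in[-1,1]$ be their pointwise median, and put $r_n=(g_n-\widetilde G_n)/\sigma$. If $|r_n|>x$, at least six of the estimates err by more than $\sigma x$. Chebyshev's inequality gives $\PP(|r_n|>x)\le\binom{11}6(\varepsilon/x)^{12}$, and hence
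\begin{equation}
\E|r_n|^{10}\le C\varepsilon^{10}. \label{eq:ten}
\end{equation}

For $n\notin M\Z$, let $T_n$ be the score at $y=\widetilde G_n$ of the observed cell, and define
\[
Y_n':=\widetilde G_n+\frac{\sigma T_n}{j_\nu(\widetilde G_n)},\qquad
\widehat G(t):=\sum_{n\notin M\Z}\lambda_nY_n',\qquad
\lambda_n:=\frac{M\,k_M(t-t_n)}{(M-1)N}.
\]
Apply \eqref{eq:kernel} to each of the $M-1$ nonzero residue classes modulo $M$. This gives
\begin{equation}
\sum\lambda_ng_n=g(t),\qquad\sum\lambda_n^2\le\frac{M+1}{(M-1)N},\qquad\sum|\lambda_n|\le\sqrt{M+1}. \label{eq:weights}
\end{equation}

Let $\mathcal F$ be generated by the thresholds and observations with indices in $M\Z$. Given $\mathcal F$, the $Y_n'$ are independent, and $Y_n=\widetilde G_n+\sigma(r_n+Z_n)$ with $Z_n$ standard normal. By Lemma~\ref{lem:score}(b) and $K$-regularity, $\int b_\theta(y)\,\nu(d\theta)\le CKj_\nu(y)$ on $[-1,1]$. Averaging Lemma~\ref{lem:score}(d) over $\nu$ therefore yields
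\begin{align*}
\big|\E[Y_n'\mid\mathcal F]-g_n\big|&\le CK\sigma\,(r_n^2+|r_n|^5),\\
\var(Y_n'\mid\mathcal F)&\le\frac{\sigma^2}{J(\nu)}\big(1+CK(|r_n|+|r_n|^5)\big).
\end{align*}
In particular, the series for $\widehat G(t)$ converges in mean square. By \eqref{eq:ten} and \eqref{eq:weights}, the expected conditional variance of $\widehat G(t)$ is at most the first term of \eqref{eq:refine}. By Minkowski's inequality, the root mean square of its conditional bias is at most $CK\sigma\varepsilon^2\sum|\lambda_n|$. The square of this bound gives the second term.

\subsection{Lower bounds for arbitrary designs}\label{ap:conv}

Consider any design, and let $\nu_n$ be the law of $\Theta_n$. By \eqref{eq:quad},
\[
\mu:=\frac1N\sum_n\sinc^2(t_n)\,\nu_n
\]
is a probability law on $\R^L$. Since $2\delta\le\sigma$, Lemma~\ref{lem:score}(b) and (c) give a number $\gamma=C\delta/\sigma$ such that
\[
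j_{\nu_n}(y')\le j_{\nu_n}(y)+\gamma j_{\bar\nu_n}(y)\qquad\text{whenever }|y'-y|\le2\delta.
\]
Let $a$ minimize $j_\mu+\gamma j_{\bar\mu}$ on $[-1,1]$, and denote the minimum by $\mathcal J$. Choose $a'$ with $|a'|\le1-\delta$ and $|a'-a|\le\delta$. For $|x|\le\delta$, the signal $g^x(u)=a'+x\sinc(u)$ belongs to $\BL$ and stays within $2\delta$ of $a$. Given the design, the Fisher information about $x$ is
\[
\sigma^{-2}\sum_n\sinc^2(t_n)\,i_{\Theta_n}(g^x(t_n)),
\]
and its mean over the design is at most $N\mathcal J/\sigma^2$. Apply \eqref{eq:vt} to $\widehat x=\widehat G(0)-a'$ conditionally on the design, and then use Jensen's inequality. The result is
\[
D(\widehat G)\ge\big(N\mathcal J/\sigma^2+\pi^2/\delta^2\big)^{-1}.
\]
Because $(\mu+\gamma\bar\mu)/(1+\gamma)$ is itself a law on $\R^L$, one has $\mathcal J\le(1+\gamma)J^*$. For an i.i.d.\ design, $\mu=\nu$ and $\mathcal J\le J(\nu)+\gamma$. This proves the first two bounds of Proposition~\ref{prop:conv}.

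For the last bound, let $a$ be uniform on $[-1,0]$, independently of the noise and the design. Take $g^{(0)}=a$ and $g^{(1)}(u)=a+\delta_0\sinc^2(u/2)$, where $\delta_0=1/(4LN)$. Use the same noise and thresholds for both signals. Comparator $(n,l)$ gives different outputs only if $a$ lies in an interval of length $\delta_0\sinc^2(t_n/2)$ determined by $\Theta_{n,l}-W_n$. The probability that any output differs is thus at most $2LN\delta_0=1/2$. By \eqref{eq:two}, $D^*\ge\delta_0^2/8=1/(128L^2N^2)$.

\end{document}
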